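\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\he}{H^1_0(\Omega)}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{\bfseries A triangle inequality for Laplace eigenvalues, and a speed limit
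for GMRES on convection-diffusion problems with potential flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An incompressible convection-diffusion operator, preconditioned by its symmetric part,
has eigenvalues $1\pm i\tau_m$ with $\tau_m\downarrow0$. Superlinear estimates for GMRES
rest on upper bounds for $\tau_m$ in terms of Laplace eigenvalues. We ask the opposite
question: how abruptly can a well chosen geometry make these numbers drop? For potential
flows, where the wind is the diffusion matrix times a gradient, we prove that
$1/\tau_{m+n}\le1/\tau_m+1/\tau_n$ on every bounded open set. For a constant wind the
argument gives the universal inequalities
$\sqrt{\lambda_{m+n}}\le\sqrt{\lambda_m}+\sqrt{\lambda_n}$ and
$\sqrt{\mu_{m+n}}\le\sqrt{\mu_m}+\sqrt{\lambda_n}$ for the Dirichlet and Neumann
eigenvalues of the Laplacian; the second contains Friedlander's inequality. We deduce that,
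for potential flows with a given $\tau_1$, the worst-case relative residual after $k$ steps
is at least $(\pi\tau_1/2)^k/k!$ divided by a factor of order $k^2$. If variable diffusion
is allowed, then the first inequality is sharp in the plane, and so is the residual bound
up to that factor. For an arbitrary incompressible wind the case $m=n=1$ remains true,
whereas a rotating flow with variable diffusion violates the case $m=n=2$.
\end{abstract}

\section{Introduction}

Not every increasing sequence is the spectrum of a drum. Since the work of Payne, P\'olya
and Weinberger \cite{PPW} it has been known that the Dirichlet eigenvalues
$\lambda_1\le\lambda_2\le\dots$ of a Euclidean domain obey \emph{universal} inequalities,
that is, relations in which the domain does not appear. In this paper a question on
iterative solvers leads to an inequality of this kind.

Consider a convection-diffusion operator $S+E$, where $Su=-\ddiv(G\nabla u)$,
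$Eu=\w\cdot\nabla u$ and $\ddiv\w=0$. A classical way to solve the Dirichlet problem is to
precondition with $S$ and to apply a minimal residual iteration such as GMRES, see
\cite{Widlund,AK}. The operator $S^{-1}E$ is compact and skew-adjoint in the energy inner
product, with eigenvalues $\pm i\tau_m$, and the decay of $\tau_m$ produces superlinear
convergence \cite{Moret}. Francesconi, Kar\'atson, Lados and Rowlett \cite{FKLR} estimate
these numbers, and hence the residuals, from above by the eigenvalues of $S$, and they show
that the resulting bound varies continuously under suitable deformations of the domain.

Their estimate says how slow the iteration can be on a given domain. It leaves open
\emph{how fast the geometry can make it}. Suppose that $\tau_1$, which plays the role of a
P\'eclet number, is prescribed. Can one design a domain on which the sequence $\tau_m$
falls abruptly after a few distinct values, so that GMRES practically terminates in a few
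steps for every right-hand side? Operator theory puts no obstacle in the way, since any
sequence decreasing to zero belongs to some compact skew-adjoint operator. Weyl's law does
not decide the matter either. It is not uniform in the domain, and it counts multiplicities,
which GMRES does not see.

We answer the question for \emph{potential flows}, $\w=G\nabla\phi$. This class contains
the Laplacian with a constant wind, which is the test problem of \cite{FKLR}. On every
bounded open set, in every dimension, the reciprocals $\kappa_m:=1/\tau_m$ satisfy the
triangle inequality
\begin{equation}\label{eq:intro1}
\kappa_{m+n}\le\kappa_m+\kappa_n\qquad(m,n\ge1).
\end{equation}
Thus no gap in the sequence $0,\kappa_1,\kappa_2,\dots$ is longer than the first one. It
follows that the worst-case relative residual after $k$ steps is at least
\begin{equation}\label{eq:intro2}
\frac{\exp(-\pi\tau_1-1)}{2(k+1)^2}\;\frac{(\pi\tau_1/2)^k}{k!}\,.
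\end{equation}
Planar problems with layered diffusion show that \eqref{eq:intro1} is sharp, and that only
the first factor in \eqref{eq:intro2} can be improved. Without a potential,
\eqref{eq:intro1} still holds for $m=n=1$, but it can fail for $m=n=2$.

For a constant wind, $\kappa_m$ is proportional to $\sqrt{\lambda_m}$. Denoting the Neumann
eigenvalues by $0=\mu_1\le\mu_2\le\dots$, we obtain
\begin{equation}\label{eq:intro3}
\sqrt{\lambda_{m+n}}\le\sqrt{\lambda_m}+\sqrt{\lambda_n}\,,\qquad
\sqrt{\mu_{m+n}}\le\sqrt{\mu_m}+\sqrt{\lambda_n}\qquad(m,n\ge1).
\end{equation}
To the best of our knowledge both inequalities are new. They connect several earlier
results. The case $m=1$ of the second one is Friedlander's inequality
$\mu_{n+1}\le\lambda_n$ \cite{Friedlander}. The first one persists when a bounded
nonnegative potential is added to the Laplacian. For such potentials it implies, in any
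dimension, the ratio bounds $\lambda_m/\lambda_n\le\lceil m/n\rceil^2$ proved by Ashbaugh
and Benguria \cite{AB89} on an interval. It also improves the gap estimate of Chen, Zheng
and Yang \cite{CZY} in dimensions at most four; see Remark~\ref{rem:compare}.

The closest ancestor of our method is Filonov's proof \cite{Filonov} of Friedlander's
inequality, in which a plane wave is adjoined to a space of Dirichlet eigenfunctions. A
ground state modulated by a plane wave is used in \cite{CZY}. Here we adjoin a whole
modulated spectral subspace to another one. The convection term dictates the modulation,
and the cross terms are absorbed by the parallel sum \cite{AD} of two diffusion matrices.

In Section~\ref{sec:setting} we fix the setting and express the worst-case residuals through
the numbers $\tau_m$. Section~\ref{sec:triangle} contains the triangle inequality, its
consequences for the Laplacian and the results for flows without a potential. It ends with
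one example of sharpness and one of failure. In Section~\ref{sec:speed} we prove
\eqref{eq:intro2}, discuss its sharpness and pass to finite element subspaces.
Section~\ref{sec:concl} lists some remaining questions.

\section{Convection-diffusion problems: GMRES and the spectrum of the convection term}
\label{sec:setting}

This section collects standard facts in the form in which we need them.

\subsection{The problem and the preconditioned operator}

Let $\Omega\subset\R^d$, $d\ge1$, be a nonempty bounded open set. No regularity of the
boundary is required. For real $f\in L^2(\Omega)$ we consider
\begin{equation}\label{eq:pde}
-\ddiv(G\nabla u)+\w\cdot\nabla u=f,\qquad u\in\he,
\end{equation}
under the following standing assumptions:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $G\in L^\infty(\Omega;\R^{d\times d})$ is symmetric and uniformly positive definite;
any such $G$ is called a \emph{diffusion matrix};
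\item $\w\in L^\infty(\Omega;\R^d)$, $\w\not\equiv0$, and $\ddiv\w=0$ in the sense of
distributions.
\end{enumerate}
Function spaces are complex unless stated otherwise. For $\xi\in\C^d$ we write
$G[\xi]:=G\xi\cdot\overline\xi$, and for $u,v\in H^1(\Omega)$ we set
\[
\langle u,v\rangle_S:=\int_\Omega G\nabla u\cdot\nabla\overline v,\qquad
\langle Eu,v\rangle:=\int_\Omega(\w\cdot\nabla u)\,\overline v,\qquad
c(u):=\im\langle Eu,u\rangle .
\]
If one of $u,v$ lies in $\he$, then $u\overline v\in W^{1,1}_0(\Omega)$, and (ii) gives
\begin{equation}\label{eq:skew}
\langle Ev,u\rangle=-\overline{\langle Eu,v\rangle}.
\end{equation}
In particular, $\int_\Omega\w\cdot\nabla u=0$ for $u\in\he$.

The operator $K=S^{-1}E$ on $\he$ is defined by $\langle Ku,v\rangle_S=\langle Eu,v\rangle$.
It is skew-adjoint by \eqref{eq:skew}, it is compact by Rellich's theorem, and it commutes
with complex conjugation. It has infinite rank, because its form is nonzero on every ball
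where $\w\not\equiv0$, and there are arbitrarily many disjoint balls of this kind. Hence its
nonzero eigenvalues, repeated according to multiplicity, are
\[
\pm i\tau_m,\qquad \tau_1\ge\tau_2\ge\dots>0,\qquad\tau_m\to0 .
\]
The singular values of $K$ are $\rho_{2m-1}=\rho_{2m}=\tau_m$; these are the operator
counterparts of the numbers $\rho_j$ in \cite{FKLR}. We put
\[
\kappa_m=\kappa_m(G):=1/\tau_m\quad(m\ge1),\qquad\kappa_0:=0 .
\]

It will be useful to vary the diffusion matrix while the wind is kept fixed. Let
\[
Q_G(u):=\int_\Omega G[\nabla u]-c(u)\qquad(u\in H^1(\Omega)),
\]
and let $N(G)$ be the largest dimension of a subspace of $\he$ on which $Q_G$ is negative
definite. Since $c$ is the quadratic form of the self-adjoint operator $-iK$, the min-max
principle yields
\begin{equation}\label{eq:count}
N(G/t)=\#\{m\ge1:\ \kappa_m(G)<t\}\qquad(t>0).
\end{equation}
If $G\le H$ pointwise, then $N(G)\ge N(H)$ and $\kappa_m(G)\le\kappa_m(H)$.

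\subsection{Worst-case residuals}

Let $\pi_k^1$ be the set of real polynomials $P$ of degree at most $k$ with $P(0)=1$. With
zero initial guess, the residuals of preconditioned GMRES (or GCR) in the energy norm satisfy
\[
\|r_k\|_S=\min_{P\in\pi_k^1}\|P(I+K)r_0\|_S,\qquad r_0=S^{-1}f .
\]
We denote by $W_k$ the supremum of $\|r_k\|_S/\|r_0\|_S$ over all real
$f\in L^2(\Omega)\setminus\{0\}$. For normal matrices the next formula is due to Greenbaum
and Gurvits \cite{GG} and to Joubert \cite{Joubert}.

\begin{proposition}\label{prop:worst}
We have $\displaystyle W_k=\min_{P\in\pi_k^1}\ \sup_{m\ge1}|P(1\pm i\tau_m)|$.
\end{proposition}

\begin{proof}
The modulus is the same for both signs, and the spectral theorem shows that $W_k$ is at most
the supremum for every $P$. Conversely, let $u_m$ be $S$-orthonormal eigenfunctions for
$i\tau_m$, and let $\nu_1,\dots,\nu_n\ge0$ have sum one. Then
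$r_0:=\sum_{m\le n}\sqrt{2\nu_m}\,\re u_m$ is a real unit vector. We have
$Sr_0\in L^2(\Omega)$, since $i\tau_mSu_m=\w\cdot\nabla u_m$, and
\[
\|P(I+K)r_0\|_S^2=\sum_{m\le n}\nu_m|P(1+i\tau_m)|^2 .
\]
This is linear in $\nu$ and convex in $P$. By the minimax theorem there is $P_n\in\pi_k^1$
with $|P_n(1+i\tau_m)|\le W_k$ for all $m\le n$. For large $n$ more than $k$ distinct points
are involved, so the sequence $(P_n)$ is bounded. Any of its limit points satisfies the same
estimate for all $m$.
\end{proof}

\subsection{Potential flows and the Laplace eigenvalues}

\begin{definition}
The wind $\w$ is a \emph{potential flow for $G$} if $\w=G\nabla\phi$ with a locally Lipschitz
function $\phi:\Omega\to\R$.
\end{definition}

In this case $\nabla\phi$ is bounded, so for real $t$ multiplication by $e^{it\phi}$ is an
isomorphism of $\he$ and of $H^1(\Omega)$. The usual exponential substitution removes the
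first order term: expanding the gradient gives
\begin{equation}\label{eq:gauge}
Q_{G/t}\bigl(e^{it\phi/2}v\bigr)
=\frac1t\int_\Omega G[\nabla v]-\frac t4\int_\Omega G[\nabla\phi]\,|v|^2
\qquad(v\in H^1(\Omega),\ t>0).
\end{equation}
Let $\lambda_m^G$ be the Dirichlet eigenvalues of $S$. From \eqref{eq:count} and
\eqref{eq:gauge} we read off the following.

\begin{proposition}\label{prop:laplace}
Let $\w=G\nabla\phi$ and $G[\nabla\phi]\ge\beta^2$ with a constant $\beta>0$. Then
$\kappa_m\le2\sqrt{\lambda_m^G}/\beta$, with equality if $G[\nabla\phi]\equiv\beta^2$.
\end{proposition}

In particular, for $-\Delta u+\beta\,\partial_1u$ we have $\tau_m=\beta/(2\sqrt{\lambda_m})$
on every domain. For the square this is computed in \cite{FKLR}.

\section{A triangle inequality for the reciprocal singular values}
\label{sec:triangle}

\subsection{The inequality for potential flows}

All results of this subsection and the next come from one trial function.

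\begin{lemma}\label{lem:key}
Let $G_1,G_2$ be diffusion matrices, let $G_3:=(G_1^{-1}+G_2^{-1})^{-1}$, and assume that
$\w=G_1\nabla\phi$ is a potential flow for $G_1$. If $u,v\in H^1(\Omega)$ and at least one of
them lies in $\he$, then
\begin{equation}\label{eq:key}
Q_{G_3}\bigl(u+e^{i\phi}v\bigr)\le Q_{G_1}(u)+Q_{G_2}(v).
\end{equation}
Equality implies that $G_1(\nabla u+ie^{i\phi}v\nabla\phi)=e^{i\phi}G_2\nabla v$ a.e.
\end{lemma}

\begin{proof}
We first recall the extremal property of the parallel sum. For $\xi,\eta\in\C^d$ and
$\zeta:=G_3(\xi+\eta)$ we have
\begin{equation}\label{eq:parallel}
\begin{split}
G_3[\xi+\eta]&=\bigl(2\re\overline\zeta\cdot\xi-G_1^{-1}[\zeta]\bigr)
+\bigl(2\re\overline\zeta\cdot\eta-G_2^{-1}[\zeta]\bigr)\\
&\le G_1[\xi]+G_2[\eta],
\end{split}
\end{equation}
and equality forces $G_1\xi=\zeta=G_2\eta$.

Put $\tilde v:=e^{i\phi}v$ and $z:=u+\tilde v$. We split the gradient of $z$ as
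\[
\nabla z=\xi+\eta,\qquad\xi:=\nabla u+i\tilde v\,\nabla\phi,\qquad\eta:=e^{i\phi}\nabla v,
\]
so that the derivative of the phase is grouped with $u$ and not with $v$. Since
$G_1\nabla\phi=\w$, inequality \eqref{eq:parallel} gives
\begin{equation}\label{eq:diffpart}
\int_\Omega G_3[\nabla z]\le\int_\Omega G_1[\nabla u]+\int_\Omega G_2[\nabla v]
+2\im\langle Eu,\tilde v\rangle+\int_\Omega(\w\cdot\nabla\phi)\,|v|^2 .
\end{equation}
On the other hand, $c(\tilde v)=c(v)+\int_\Omega(\w\cdot\nabla\phi)|v|^2$, and
$\im\langle E\tilde v,u\rangle=\im\langle Eu,\tilde v\rangle$ by \eqref{eq:skew}. Therefore
\begin{equation}\label{eq:convpart}
c(z)=c(u)+c(v)+2\im\langle Eu,\tilde v\rangle+\int_\Omega(\w\cdot\nabla\phi)\,|v|^2 .
\end{equation}
Subtracting \eqref{eq:convpart} from \eqref{eq:diffpart} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:super}
Let $G_1,G_2$ be diffusion matrices, and let $\w$ be a potential flow for $G_1$. Then
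\[
N\bigl((G_1^{-1}+G_2^{-1})^{-1}\bigr)\ge N(G_1)+N(G_2).
\]
\end{theorem}

\begin{proof}
For $j=1,2$ let $V_j\subset\he$ be a subspace of dimension $N(G_j)$ on which $Q_{G_j}$ is
negative definite. By \eqref{eq:key}, $Q_{G_3}(u+e^{i\phi}v)<0$ for every nonzero pair
$(u,v)\in V_1\times V_2$. Hence the linear map $(u,v)\mapsto u+e^{i\phi}v$ is injective, and
$Q_{G_3}$ is negative definite on its range.
\end{proof}

\begin{theorem}[Triangle inequality]\label{thm:triangle}
If $\w$ is a potential flow for $G$, then
\[
\kappa_{m+n}\le\kappa_m+\kappa_n\qquad\text{for all }m,n\ge1 .
\]
In particular, $\kappa_{m+1}-\kappa_m\le\kappa_1$ and $\tau_m\ge\tau_1/m$.
\end{theorem}

\begin{proof}
Let $s>\kappa_m$ and $t>\kappa_n$. Since $\w=(G/s)\nabla(s\phi)$, Theorem~\ref{thm:super}
applies with $G_1=G/s$ and $G_2=G/t$. By \eqref{eq:count} it gives $N(G/(s+t))\ge m+n$, that
is, $\kappa_{m+n}<s+t$.
\end{proof}

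\subsection{Consequences for the Dirichlet and Neumann eigenvalues}

Let $\lambda_m$ and $\mu_m$ ($m\ge1$) be the min-max values of $\|\nabla u\|^2/\|u\|^2$ on
$\he$ and on $H^1(\Omega)$, respectively, where $\|\cdot\|$ is the $L^2$-norm. Thus $\mu_1=0$,
and the $\mu_m$ are the Neumann eigenvalues whenever $H^1(\Omega)$ embeds compactly in
$L^2(\Omega)$, for instance when $\Omega$ is Lipschitz.

\begin{theorem}\label{thm:laplace}
For every bounded open set $\Omega\subset\R^d$ and all $m,n\ge1$,
\begin{align}
\sqrt{\lambda_{m+n}}&\le\sqrt{\lambda_m}+\sqrt{\lambda_n}\,,\label{eq:DD}\\
\sqrt{\mu_{m+n}}&\le\sqrt{\mu_m}+\sqrt{\lambda_n}\,.\label{eq:ND}
\end{align}
Inequality \eqref{eq:DD} is strict if $d\ge2$. On an interval both are equalities.
\end{theorem}

\begin{proof}
For $a>0$ let $L_a(g):=a^{-1}\|\nabla g\|^2-a\|g\|^2$. Take $\w=2\mathbf e_1$, so that
$Q_{I/a}(e^{iax_1}g)=L_a(g)$ by \eqref{eq:gauge}. Let $g\in H^1(\Omega)$ and $h\in\he$. We apply
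Lemma~\ref{lem:key} with
\[
G_1=I/a,\quad G_2=I/b,\quad\phi=2ax_1,\quad u=e^{iax_1}g,\quad v=e^{ibx_1}h,
\]
and obtain
\begin{equation}\label{eq:L}
L_{a+b}\bigl(e^{-ibx_1}g+e^{iax_1}h\bigr)\le L_a(g)+L_b(h).
\end{equation}
If $a>\sqrt{\mu_m}$ and $b>\sqrt{\lambda_n}$, then $L_a$ is negative definite on an
$m$-dimensional subspace of $H^1(\Omega)$, and $L_b$ on an $n$-dimensional subspace of $\he$.
As in Theorem~\ref{thm:super}, $L_{a+b}$ is then negative definite on a subspace of
$H^1(\Omega)$ of dimension $m+n$. This proves \eqref{eq:ND}. Restricting $g$ to $\he$ proves
\eqref{eq:DD} in the same way.

Now let $d\ge2$, $a=\sqrt{\lambda_m}$ and $b=\sqrt{\lambda_n}$. Let $g$ and $h$ lie in the
spans of the first $m$ and the first $n$ Dirichlet eigenfunctions, so that the right side of
\eqref{eq:L} is nonpositive. If the left side vanishes, then equality holds in
Lemma~\ref{lem:key}. With $\tilde v=e^{i\phi}v$, the function $y:=u/a-\tilde v/b\in\he$ then
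satisfies
\[
\nabla y=-2i\,(1+a/b)\,\tilde v\,\mathbf e_1 .
\]
Thus $\partial_2y=0$, and the Poincar\'e inequality in the direction $x_2$ gives $y=0$. It
follows that $v=0$ and $u=0$. So the left side of \eqref{eq:L} is negative for all
$(g,h)\ne(0,0)$, whence $\lambda_{m+n}<(a+b)^2$.

Finally, on $(0,\pi)$ we have $\sqrt{\lambda_m}=m$ and $\sqrt{\mu_m}=m-1$.
\end{proof}

\begin{remark}
Inequalities \eqref{eq:DD} and \eqref{eq:ND} also hold for $-\Delta+V$ with
$0\le V\in L^\infty(\Omega)$. Indeed, \eqref{eq:L} is preserved when $\int_\Omega V|g|^2$ is
added to $\|\nabla g\|^2$ in the definition of $L_a$, because
$|\xi+\eta|^2/(a+b)\le|\xi|^2/a+|\eta|^2/b$. By induction $\lambda_{jn}\le j^2\lambda_n$, which
gives the ratio bounds of \cite{AB89} quoted in the Introduction.
\end{remark}

\begin{remark}\label{rem:compare}
With $n=1$, Theorem~\ref{thm:laplace} gives the gap estimates
\[
\lambda_{m+1}-\lambda_m\le2\sqrt{\lambda_1\lambda_{m+1}}-\lambda_1,\qquad
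\sqrt{\mu_{m+1}}-\sqrt{\mu_m}\le\sqrt{\lambda_1}\,.
\]
The Euclidean estimate of \cite{CZY} rests on the inequality
$\lambda_{m+1}-\lambda_m\le4\sqrt{\lambda_1\lambda_{m+1}/d}$, which ours improves for $d\le4$.
With $m=n$ we get $\lambda_{2m}<4\lambda_m$ in the plane, where the bound of Harrell and Hermi
\cite{HH} by eigenvalue means gives the constant $6$.

In other ranges of the indices, bounds that use the dimension are better. This is so for
$\lambda_2/\lambda_1$ \cite{AB92}, and for $\lambda_m/\lambda_n$ with $m/n$ large \cite{HH}.
Likewise, in the case $m=1$ of \eqref{eq:ND}, larger shifts of the index are known for convex
domains \cite{LW} and for simply connected planar Lipschitz domains \cite{Rohleder}.
\end{remark}

\subsection{Flows without a potential}

In Theorem~\ref{thm:super} only one of the two matrices has to admit a potential. We exploit
this for winds along which some function increases at a positive rate, such as winds whose
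first component is bounded below by a positive constant.

\begin{theorem}\label{thm:through}
Assume that there are a locally Lipschitz function $\phi:\Omega\to\R$ and constants $b,M>0$
such that, almost everywhere,
\[
G[\nabla\phi]\le1,\qquad\w\cdot\nabla\phi\ge b,\qquad G^{-1}[\w]\le M^2 .
\]
Then
\[
\kappa_{m+n}\le\kappa_m+\frac{3\sqrt3\,M}{b^2}\sqrt{\lambda_n^G}\qquad(m\ge0,\ n\ge1).
\]
\end{theorem}

\begin{proof}
We add diffusion in one direction so that $\w$ becomes a potential flow. Let
\[
a:=\frac{2b}3,\qquad\mathbf r:=\w-aG\nabla\phi,\qquad
H:=G+\frac{\mathbf r\,\mathbf r^T}{a\,\mathbf r\cdot\nabla\phi}\,.
\]
Since $\mathbf r\cdot\nabla\phi\ge b/3$, this is a diffusion matrix with $H\ge G$. Moreover,
$H\nabla(a\phi)=\w$ and $H[\nabla(a\phi)]=a\,\w\cdot\nabla\phi\ge2b^2/3$. By the
Cauchy--Schwarz inequality,
\[
H\le\Bigl(1+\frac{G^{-1}[\mathbf r]}{a\,\mathbf r\cdot\nabla\phi}\Bigr)G
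=\frac{G^{-1}[\w]-a\,\w\cdot\nabla\phi}{a\,\mathbf r\cdot\nabla\phi}\;G
\le\frac{9M^2}{2b^2}\,G .
\]
Hence Proposition~\ref{prop:laplace} gives
$\kappa_n(H)\le3\sqrt3\,Mb^{-2}\sqrt{\lambda_n^G}$.

Let $s>\kappa_n(H)$ and $t>\kappa_m(G)$. Since $(sH^{-1}+tG^{-1})^{-1}\ge G/(s+t)$,
Theorem~\ref{thm:super} with $G_1=H/s$ and $G_2=G/t$ yields $N(G/(s+t))\ge n+m$. Therefore
$\kappa_{m+n}(G)\le\kappa_m(G)+\kappa_n(H)$.
\end{proof}

This hypothesis excludes closed streamlines. The first case of the triangle inequality,
however, needs only the standing assumptions. In its proof the leading eigenfunction takes
over the role of $e^{i\phi}$.

\begin{theorem}\label{thm:general}
For every diffusion matrix and every bounded divergence-free wind $\w\not\equiv0$ we have
$\kappa_2\le2\kappa_1$, that is, $\tau_2\ge\tau_1/2$.
\end{theorem}

\begin{proof}
Let $u\ne0$ satisfy $Ku=i\tau_1u$, that is,
\begin{equation}\label{eq:eig}
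\langle Eu,v\rangle=i\tau_1\langle u,v\rangle_S\qquad(v\in\he).
\end{equation}
We first note that $u$ is bounded. By \cite[Th\'eor\`eme~4.2]{Stampacchia}, a solution
$y\in\he$ of $-\ddiv(G\nabla y)=\ddiv\mathbf F$ with $\mathbf F\in L^p$, $p\ge2$, lies in
$L^{dp/(d-p)}$ if $p<d$, and in $L^\infty$ if $p>d$. The real and imaginary parts of $u$ solve
such equations with $|\mathbf F|\le\kappa_1|\w||u|$. Starting from the Sobolev embedding,
finitely many applications give $u\in L^\infty(\Omega)$.

Fix $a\in\C$ and put $z:=u-a$. The functions $v:=|z|^2z+|a|^2a$ and $F:=z^2-a^2$ belong to
$\he$. We insert $v$ in \eqref{eq:eig} and take imaginary parts. Since
$\int_\Omega\w\cdot\nabla u=0$, we get
\[
\int_\Omega|z|^2\im(\overline z\,\w\cdot\nabla u)
=\tau_1\int_\Omega\Bigl(|z|^2G[\nabla u]+\tfrac12G\bigl[\nabla|z|^2\bigr]\Bigr)
\ge\tau_1\int_\Omega|z|^2G[\nabla u].
\]
As $\nabla F=2z\nabla u$ and $\int_\Omega\w\cdot\nabla F=0$, the left side equals $c(F)/2$ and
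the right side equals $\tau_1\|F\|_S^2/4$. Thus $c(F)\ge\frac{\tau_1}2\|F\|_S^2$ for
$F=u^2-2au$ and every $a$. The same holds for $F=u$, and hence on the whole span of $u$ and
$u^2$. This span is two-dimensional, since otherwise $u$ would take at most two values and its
gradient would vanish. The min-max principle completes the proof.
\end{proof}

\subsection{Sharpness and failure of the triangle inequality}

\subsubsection{Equality in the limit of a layered medium}

The equality case of the interval can be approached in the plane, even with a constant wind.

\begin{example}\label{ex:layer}
Let $\Omega=(0,1)^2$, $\w=(\beta,0)$ and $G=\operatorname{diag}(1,g(x_2))$, where $0<\ve<1/4$,
$g=\ve^{-1/2}$ on $(\ve,1-\ve)$, and $g=\ve^{3/2}$ elsewhere. Then $\w=G\nabla(\beta x_1)$,
and $\kappa_m=2\sqrt{\lambda_m^G}/\beta$ by Proposition~\ref{prop:laplace}. The eigenvalues of
$S$ are $\pi^2j^2+\nu_l$ ($j,l\ge1$), where $\nu_l$ are the Dirichlet eigenvalues of
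$-(gy')'$ on $(0,1)$. A trapezoidal trial function and Neumann bracketing at $\ve$ and $1-\ve$
give, respectively,
\[
\nu_1\le\frac{2\sqrt\ve}{1-2\ve},\qquad\nu_2\ge\frac{\pi^2}{4\sqrt\ve}\,.
\]
Hence $\kappa_m\to2\pi m/\beta$ for every $m$ as $\ve\to0$. So Theorem~\ref{thm:triangle} is
sharp in the plane for all $m,n$, and so is Theorem~\ref{thm:general}.
\end{example}

\subsubsection{A rotating flow for which the inequality fails}

We build the counterexample on a graph and then transplant it to a planar domain. By a
\emph{network} we mean a finite connected directed graph $\Gamma$, drawn in the plane without
crossings. Each edge $e$ is identified with $[0,1]$ and carries a conductance $\gamma_e>0$ and
a flux $q_e>0$, and at each vertex the inflow equals the outflow. The forms
\[
s_\Gamma(y):=\sum_e\gamma_e\int_0^1|y_e'|^2,\qquad
c_\Gamma(y):=\sum_eq_e\im\int_0^1\overline{y_e}\,y_e'
\]
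are well defined on the continuous, edgewise $H^1$ functions modulo constants. They determine
numbers $\tau_m^\Gamma$ and $\kappa_m^\Gamma=1/\tau_m^\Gamma$ as in Section~\ref{sec:setting}.

\begin{lemma}\label{lem:network}
Let $\Gamma$ be a network, $\Omega\subset\R^2$ a nonempty bounded open set, and $n\ge1$. There
are a diffusion matrix $G$ and a divergence-free $\w\in C_c^\infty(\Omega;\R^2)$ for which
$\tau_1,\dots,\tau_n$ are arbitrarily close to $\tau_1^\Gamma,\dots,\tau_n^\Gamma$.
\end{lemma}

\begin{proof}
Draw $\Gamma$ in a disk compactly contained in $\Omega$, and thicken it to a closed polygonal
region $U$ made of one junction for each vertex and one channel for each edge. On each channel
choose positively oriented bi-Lipschitz coordinates $(\sigma_1,\sigma_2)\in[0,1]^2$, with
$\sigma_1$ running along the edge. Since the fluxes balance, there is a Lipschitz function
$\psi$ which is constant on each component of $\R^2\setminus U$ and equals
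$q_e\sigma_2+\text{const}$ on the channel of $e$. Let $\w=(\partial_2\psi,-\partial_1\psi)$.
For $R\ge1$ and $\eta>0$ define $G$ by its quadratic form
\[
s_R(u)=\sum_e\int_{[0,1]^2}\bigl(\gamma_e|\partial_{\sigma_1}u|^2
+R|\partial_{\sigma_2}u|^2\bigr)\,d\sigma
+R\int_{\text{junctions}}|\nabla u|^2+\eta\int_{\Omega\setminus U}|\nabla u|^2 .
\]
Let $X\subset\he$ be the closed subspace on which the terms containing $R$ vanish, and let
$\tau_m^X$ be the min-max values of $c/s_R$ on $X$. They do not depend on $R$, and
$\tau_m^X\le\tau_m$.

We claim that $\tau_m\to\tau_m^X$ as $R\to\infty$. Let $Y\subset X$ be spanned by the first
$m-1$ eigenfunctions of the problem on $X$. Orthogonality to $Y$ with respect to $s_R$ does not
depend on $R$. By the min-max principle there is $u_R\perp Y$ with $s_R(u_R)=1$ and
$c(u_R)\ge\tau_m$. Along a sequence $R\to\infty$, these functions converge weakly in $\he$ to
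some $u\in X$ with $u\perp Y$ and $s_1(u)\le1$. By compactness $c(u_R)\to c(u)\le\tau_m^X$.
Since $\tau_m$ decreases with $R$, the claim follows.

On $U$, a function $u\in X$ is given by a function $y$ on $\Gamma$. Every $y$ arises in this
way, because $H^1$ functions extend from $U$. Moreover,
\[
c(u)=c_\Gamma(y),\qquad s_R(u)=s_\Gamma(y)+\eta\int_{\Omega\setminus U}|\nabla u|^2 .
\]
Hence $\tau_m^X\le\tau_m^\Gamma$. Using fixed extensions of the first $m$ eigenfunctions of
$\Gamma$ as trial functions, we see that $\tau_m^X\to\tau_m^\Gamma$ as $\eta\to0$.

We choose first $\eta$ small and then $R$ large. Finally, integration by parts gives
$c(u)=2\int_\Omega\psi\det(\nabla\re u,\nabla\im u)$ for $u\in\he$. So for fixed $G$ the numbers
$\tau_m$ depend continuously on $\psi$ in the maximum norm, and we may mollify $\psi$.
\end{proof}

\begin{theorem}\label{thm:counter}
On every nonempty bounded open set $\Omega\subset\R^2$ there are a diffusion matrix $G$ and a
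divergence-free wind $\w\in C_c^\infty(\Omega;\R^2)$ such that $\kappa_4>2\kappa_2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:network} it suffices to find a network with this property. Take the cycle
$0\to1\to2\to3\to0$ and the two chords $0\to2$ and $1\to3$, one drawn inside the cycle and one
outside. The chords have conductance $\ve$ and flux $q:=2\pi\ve$. The edges of the cycle have
conductance $1$ and, in the above order, the fluxes
\[
\frac\pi4+q,\qquad\frac\pi4,\qquad\frac\pi4+q,\qquad\frac\pi4+2q .
\]
These balance at every vertex.

We compute the negative index of $s_\Gamma-tc_\Gamma$. Put $\alpha_e:=tq_e/\gamma_e$ and suppose
that $\alpha_e\notin2\pi\mathbb Z$ for all $e$. Every function is uniquely the sum of one that
vanishes at the vertices and one that equals $A_e+B_e\exp(i\alpha_ex)$ on each edge. The latter
solves the Euler equation on each edge, so the two parts are orthogonal for the form. On the
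first part the form is nondegenerate, and by the substitution \eqref{eq:gauge} the edge $e$
contributes $\lfloor\alpha_e/2\pi\rfloor$ negative directions. On the second part, an edge with
initial value $y^-$ and final value $y^+$ contributes
\begin{equation}\label{eq:edge}
-tq_e\im\bigl(\overline{A_e}\,(y^+-y^-)\bigr)
=tq_e\Bigl(\tfrac12\cot\tfrac{\alpha_e}2\;|y^+-y^-|^2-\im\bigl(\overline{y^-}\,y^+\bigr)\Bigr),
\end{equation}
where we used $A_e=y^--(y^+-y^-)/(\exp(i\alpha_e)-1)$.

Let $t_\ve:=1-2\ve/3$ and $t=jt_\ve$ with $j\in\{1,2\}$. On a chord $\alpha_e=2\pi t$, and
$\frac12tq\cot(\pi t)\to-3/2$ as $\ve\to0$. Hence the sum of the terms \eqref{eq:edge}, as a
form in the vertex values $y_0,\dots,y_3$, converges to
\[
\frac{j\pi}4\sum_{l\in\mathbb Z/4}\Bigl(\tfrac12\cot\tfrac{j\pi}8\;|y_{l+1}-y_l|^2
-\im(\overline{y_l}\,y_{l+1})\Bigr)
-\frac32\bigl(|y_2-y_0|^2+|y_3-y_1|^2\bigr).
\]
Modulo constants, this form is diagonal in the basis $y_l=i^l/2$, $i^{-l}/2$, $(-1)^l/2$, with
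the following entries:
\[
\begin{array}{c|ccc}
 & i^l/2 & i^{-l}/2 & (-1)^l/2\\ \hline
j=1 & \frac\pi4\sqrt2-3<0 & \frac\pi4(2+\sqrt2)-3<0 & \frac\pi2(1+\sqrt2)>0\\[3pt]
j=2 & -3<0 & \pi-3>0 & \pi>0
\end{array}
\]
The signs persist for small $\ve$. The functions vanishing at the vertices give no negative
direction for $j=1$, and one on each chord for $j=2$. Thus the form has index $2$ at $t_\ve$,
and it is nondegenerate with index $3$ at $2t_\ve$. This means that $\kappa_2^\Gamma<t_\ve$ and
$\kappa_4^\Gamma>2t_\ve$.
\end{proof}

\section{A lower bound for the residuals of GMRES}
\label{sec:speed}

\subsection{From bounded gaps to the convergence curve}

By Proposition~\ref{prop:worst}, we have to show that a polynomial in $\pi_k^1$ cannot be too
small at all the points $1\pm i/\kappa_m$. In the variable $\kappa$ this becomes a sampling
problem.

We use three classical facts on an entire function $F$ of exponential type at most $a$ with
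$\|F\|_\infty:=\sup_\R|F|<\infty$, see \cite[Chapters 6 and 11]{Boas}. First,
$|F(z)|\le\|F\|_\infty\exp(a|\im z|)$. Second, $\|F'\|_\infty\le a\|F\|_\infty$. Third, if $F$
is real on $\R$, then $F'^2+a^2F^2\le a^2\|F\|_\infty^2$ on $\R$. The next lemma is a known
sampling inequality of Bernstein--Beurling type (cf.\ \cite{Beurling}); we include its proof.

\begin{lemma}\label{lem:sampling}
Let $F$ be as above. If every real number lies within distance $\ell$ of a point of
$\Lambda\subset\R$, and $a\ell<\pi/2$, then $\cos(a\ell)\,\|F\|_\infty\le\sup_\Lambda|F|$.
\end{lemma}

\begin{proof}
Let $\|F\|_\infty=1$ and $x_0\in\R$. After multiplying by a unimodular constant we may assume
that $F(x_0)\ge0$. Let $g(z):=\frac12(F(z)+\overline{F(\overline z)})$. By the third fact,
$\arccos g$ is Lipschitz on $\R$ with constant $a$. Hence some $x\in\Lambda$ satisfies
$\arccos g(x)\le\arccos|F(x_0)|+a\ell$. Since $|F(x)|\ge g(x)$, it remains to let
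$|F(x_0)|\to1$.
\end{proof}

\begin{theorem}[Speed limit]\label{thm:speed}
Assume that one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $\w$ is a potential flow for $G$, and $\rho:=\tau_1$;
\item the hypotheses of Theorem~\ref{thm:through} are satisfied, and
$\rho:=b^2\big/\bigl(3\sqrt3\,M\sqrt{\lambda_1^G}\bigr)$.
\end{enumerate}
Then for all $k\ge1$ and $0<\sigma<\pi$, with the modified Bessel function $I_{k+1}$,
\begin{equation}\label{eq:bessel}
W_k\ge\cos\frac\sigma2\;\frac{I_{k+1}(\sigma\rho)}{\exp(\sigma\rho)-1}\,.
\end{equation}
In particular,
\begin{equation}\label{eq:speed}
W_k\ge\frac{\exp(-\pi\rho-1)}{2(k+1)^2}\;\frac{(\pi\rho/2)^k}{k!}\,.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:triangle} or Theorem~\ref{thm:through}, we have
$\kappa_{m+1}-\kappa_m\le1/\rho$ for all $m\ge0$. So every real number lies within
$\ell:=1/(2\rho)$ of a point of $\Lambda:=\{\pm\kappa_m:m\ge0\}$.

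Let $P$ be a minimizing polynomial in Proposition~\ref{prop:worst}, let $a:=\sigma\rho$, and
set
\[
F(z):=P\bigl(1+i/z\bigr)\,J_{k+1}(az).
\]
The Bessel function $J_{k+1}$ is entire of exponential type one, it is bounded by $1$ on $\R$,
and it vanishes to order $k+1$ at the origin. Hence $F$ is entire of exponential type at most
$a$, it is bounded on $\R$, and $F(0)=0$. For $m\ge1$ we have
$|F(\pm\kappa_m)|\le|P(1\pm i\tau_m)|\le W_k$. Lemma~\ref{lem:sampling} therefore gives
\[
\cos(\sigma/2)\,\|F\|_\infty\le W_k .
\]
On the other hand, $P(0)=1$ implies $|F(-i)|=I_{k+1}(a)$. By the first two facts,
\[
I_{k+1}(a)\le\int_0^1|F'(-iy)|\,dy\le\bigl(\exp(a)-1\bigr)\|F\|_\infty ,
\]
and \eqref{eq:bessel} follows.

For \eqref{eq:speed}, use $I_{k+1}(a)\ge(a/2)^{k+1}/(k+1)!$ and $\exp(a)-1\le a\exp(\pi\rho)$,
and choose $\sigma=\pi k/(k+1)$. Then $\cos(\sigma/2)=\sin\frac{\pi}{2(k+1)}\ge\frac1{k+1}$
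and $(\sigma/\pi)^k\ge\exp(-1)$.
\end{proof}

For the test problem $-\Delta u+\beta\,\partial_1u=f$, the bound \eqref{eq:speed} holds with
$\rho=\beta/(2\sqrt{\lambda_1(\Omega)})$. The geometry enters through $\lambda_1(\Omega)$
alone. The bound applies equally to fractal and perforated domains, and to domains whose
symmetries produce high multiplicities.

\subsection{Sharpness of the lower bound}

When variable diffusion is allowed, the term $(\pi\rho/2)^k/k!$ in \eqref{eq:speed} is the
correct one.

\begin{proposition}\label{prop:sharp}
Let $\rho>0$ and $k\ge1$. There is a problem on the unit square, with a diagonal diffusion
matrix and a constant wind that is a potential flow for it, such that $\tau_1=\rho$ and
\[
W_k\le2\,\frac{(\pi\rho/2)^k}{k!}\,.
\]
\end{proposition}

\begin{proof}
In Example~\ref{ex:layer} choose $\beta$, depending on $\ve$, so that $\tau_1=\rho$. Then
$\tau_m\to\rho/m$ as $\ve\to0$, uniformly in $m$ because the sequences are monotone. By
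Proposition~\ref{prop:worst} it suffices to find $P\in\pi_k^1$ with
\begin{equation}\label{eq:goal}
\sup_{m\ge1}|P(1+i\rho/m)|\le\sqrt{3/2}\;\frac{(\pi\rho/2)^k}{k!}\,.
\end{equation}
Define the Lommel polynomials by $h_{-1}=0$, $h_0=1$ and
$h_n(y)=(2n+1)\,y\,h_{n-1}(y)-h_{n-2}(y)$. By induction, $i^{-k}h_k(iy)$ has nonnegative
coefficients, and its leading coefficient is $(2k+1)!!$. Hence
\[
P(\lambda):=h_k\Bigl(\frac{i(1-\lambda)}{\pi\rho}\Bigr)\Big/h_k\Bigl(\frac i{\pi\rho}\Bigr)
\]
belongs to $\pi_k^1$, and
\begin{equation}\label{eq:lommel}
|P(1+i\rho/m)|\le\frac{(\pi\rho)^k}{(2k+1)!!}\,\Bigl|h_k\Bigl(\frac1{\pi m}\Bigr)\Bigr| .
\end{equation}

Let $\psi_n(x):=\sqrt{\pi x/2}\,J_{n+1/2}(x)$. We use the following properties of these
functions \cite[Chapter 10]{NIST}: $\psi_0=\sin x$, $\psi_1=x^{-1}\sin x-\cos x$, and
\[
\psi_{n+1}=\frac{2n+1}x\,\psi_n-\psi_{n-1},\qquad
\sum_{n\ge0}(2n+1)\psi_n^2=x^2,\qquad\psi_n''+\omega_n\psi_n=0,
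\]
where $\omega_n:=1-n(n+1)/x^2$; also $\psi_n^2+\psi_n'^2\to1$ as $x\to\infty$. The recursion
shows that $|h_k(1/\pi m)|=|\psi_{k+1}(\pi m)|$.

We claim that $\psi_n^2\le n+1$ on $(0,\infty)$ for $n\ge1$. If $x^2\le2n(n+1)$, this follows
from the sum formula. Otherwise $\omega_n\ge1/2$. The function $\psi_n'^2+\omega_n\psi_n^2$ has
derivative $\omega_n'\psi_n^2\ge0$ and limit $1$, so $\psi_n^2\le2$ there.

Finally, $\bigl(\frac{2j+1}{2j}\bigr)^2\ge\frac{j+1}j$ gives $(2k+1)!!\ge2^kk!\sqrt{k+1}$.
Thus the right side of \eqref{eq:lommel} is at most $\sqrt{(k+2)/(k+1)}\,(\pi\rho/2)^k/k!$,
which proves \eqref{eq:goal}.
\end{proof}

The diffusion matrix in this construction depends on $k$. We do not claim that
\eqref{eq:speed} gives the true rate for a fixed planar problem.

\subsection{The lower bound on the discrete level}

Let $V_h\subset\he$ be real finite element subspaces whose $S$-orthogonal projections $\Pi_h$
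converge strongly to the identity as $h\to0$. The preconditioned Galerkin system has the
operator $I+\Pi_hK\Pi_h$ and the initial residual $\Pi_hS^{-1}f$. Let $W_k^h$ be its worst-case
relative residual after $k$ steps.

\begin{corollary}
For every fixed $k$ we have $\liminf_{h\to0}W_k^h\ge W_k$. In particular, under the hypotheses
of Theorem~\ref{thm:speed}, the bounds \eqref{eq:bessel} and \eqref{eq:speed} hold for
$\liminf_{h\to0}W_k^h$.
\end{corollary}

\begin{proof}
Let $A:=I+K$, and fix $f$ with $r_k\ne0$. The vectors $r_0,Ar_0,\dots,A^kr_0$ are linearly
independent. Otherwise, since $A$ is invertible, some polynomial in $\pi_k^1$ would annihilate
$r_0$. Their discrete counterparts converge to them strongly. Hence the distance from the first
vector to the span of the others converges, and this distance is the norm of the $k$th
residual. Taking the supremum over $f$ gives the claim.
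\end{proof}

\section{Conclusions and future directions}
\label{sec:concl}

For potential flows, the reciprocals of the numbers $\tau_m$ that govern preconditioned GMRES
form a subadditive sequence, whatever the domain and the diffusion matrix. Consequently, once
$\tau_1$ is given, no geometry brings the worst-case residuals below \eqref{eq:speed}. In
\cite{FKLR} spectral geometry supplies information on the iteration. Here the information also
travels in the other direction: the trial function $u+e^{i\phi}v$ is natural for the convection
term, and it leads to the inequalities \eqref{eq:DD} and \eqref{eq:ND}, in which no wind appears.

We leave the following questions open.
\begin{itemize}
\item Does $\tau_m\ge\tau_1/m$ hold for every incompressible wind? Theorem~\ref{thm:general}
proves it for $m=2$, and Theorem~\ref{thm:counter} does not contradict it.
\item The counterexample uses a diffusion matrix of high contrast. Can the triangle inequality
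fail for a rotating flow when $G=I$?
\item For the Laplacian in dimension $d\ge2$, inequality \eqref{eq:DD} is strict. What is the
best constant in $\sqrt{\lambda_{m+1}}-\sqrt{\lambda_m}\le C_d\sqrt{\lambda_1}$? We have shown
that $C_d\le1$.
\end{itemize}

\end{document}
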